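\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{model}{Model}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\bs}{\bar{s}}
\newcommand{\bq}{\bar{q}}

\title{Omnipredicting Single-Index Models with\\ Logarithmically Many Indices}
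\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Tian, and Yang \cite{HTY25} gave a polynomial-time learner whose output is within $\eps$ of the best bounded linear predictor on every matching loss with a monotone, $\beta$-Lipschitz link. Their omnipredictor is a multi-index model that reads $\approx \eps^{-2}$ linear scores of the features, and its dimension-free sample complexity is $\approx \beta^2\eps^{-4}$. Bateni et al.\ \cite{BHH26} have since shown that one score suffices in principle, without an efficient way to find it.

We give a polynomial-time learner that uses only $O(\log \frac 1\eps)$ scores. Its output is a deterministic $[0,1]$-valued predictor, post-processed by the usual best response. It handles all monotone links with $\tO(\min\{\eps^{-4},\, \eps^{-3} + d\eps^{-2}\})$ samples, and $\beta$-Lipschitz links onto $[0,1]$ with $\tO(\beta\eps^{-3})$ samples. The only assumption on the data is boundedness.

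The learner grows a branching program with one score per layer. At each layer, a stationary point of a smoothed nonconvex objective splits all nodes at once, so that each node either reveals information about the label or contributes to a dual certificate. We show that the certificate can be completed at a geometric rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

A predictor trained on one loss function carries no guarantee for another. This matters when the loss is chosen after training, or when many users with different losses share a model. An \emph{omnipredictor} \cite{GKR22} is a single predictor that, after a fixed loss-specific post-processing, competes with the best member of a comparator class on every loss in a family.

\paragraph{Omniprediction for SIMs.}
A basic instance of this goal, introduced in \cite{GHK23}, comes from single-index models (SIMs). Features $\vx$ lie in the unit ball $\ball \subset \R^d$, and examples $(\vx,y)$ are drawn from an arbitrary distribution $\calD$. Each nondecreasing link $\sigma: [-1,1] \to [0,1]$ defines a \emph{matching loss} $\ell_\sigma(t,y) := \int_0^t (\sigma(\tau) - y)\, d\tau$. We seek a predictor $p$ with
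\begin{equation}\label{eq:omni}
\E_\calD[\ell_\sigma(k_\sigma(p(\vx)), y)] \le \E_\calD[\ell_\sigma(\vv \cdot \vx, y)] + \eps
\end{equation}
for all $\vv \in \ball$ and all links $\sigma$ in a given family. The post-processing $k_\sigma$ may not depend on the data.

Each comparator in \eqref{eq:omni} reads one linear score of $\vx$. The main theorem of \cite{HTY25} achieves \eqref{eq:omni} for $\beta$-Lipschitz links in polynomial time, with a predictor that reads $\tO(\eps^{-2})$ scores. It uses
\begin{equation}\label{eq:hty}
\tO\left(\min\left\{\frac{\beta^2}{\eps^4},\ \frac{\beta}{\eps^3} + \frac{d}{\eps^2}\right\}\right)
\end{equation}
samples. Later algorithms reduced the sample size to $\tO(\eps^{-2})$ \cite{OKK25, HTY26}, but they also mix $\approx \eps^{-2}$ iterates of an online learner, each with its own weight vector.

\paragraph{The number of indices.}
Hu, Tian, and Yang asked whether one score is enough. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam \cite{BHH26} proved that it is. Their theorem is an existence statement, and their learner for general feature distributions is a finite search with no polynomial time bound. This leaves a wide gap between the omnipredictors that exist and those that published algorithms find efficiently.
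\begin{equation}\label{eq:question}
\textit{How few linear scores suffice for omnipredicting SIMs in polynomial time?}
\end{equation}

\subsection{Our results}

We show that logarithmically many scores suffice. Call $p: \ball \to [0,1]$ a \emph{$T$-index model} if $p(\vx) = f(\vw_1 \cdot \vx, \ldots, \vw_T \cdot \vx)$ for fixed vectors $\vw_1, \ldots, \vw_T$ and a deterministic function $f$.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:intro}
There is an algorithm that takes $\tO(\min\{\eps^{-4},\, \eps^{-3} + d\eps^{-2}\})$ samples, runs in time $d \cdot \poly(\frac 1\eps)$, and with high probability returns an $O(\log \frac 1\eps)$-index model satisfying \eqref{eq:omni} for all nondecreasing links.
\end{theorem}

This is exponentially fewer scores than in \cite{HTY25}. The sample bound is \eqref{eq:hty} with the dependence on $\beta$ removed, and the links need not be continuous. A prediction takes time $O(d \log \frac 1\eps) + \tO(\frac 1\eps)$, compared with $\approx d\eps^{-2}$. For Lipschitz links we also improve the exponent in the dimension-free bound.

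\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:intro_lip}
For $\beta$-Lipschitz links from $[-1,1]$ onto $[0,1]$, the conclusion of Theorem~\ref{thm:intro} holds with $\tO(\beta\eps^{-3})$ samples.
\end{theorem}

The links that are onto $[0,1]$ are those for which every prediction has a preimage under $\sigma$, as the post-processing $\sigma^{-1}$ of \cite{HTY25} requires. Other Lipschitz links are covered by Theorem~\ref{thm:intro}, and also by Theorem~\ref{thm:intro_lip} if actions may lie in $[-2,2]$ (Remark~\ref{rem:onto}).

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Links & Scores & Samples & Time \\
\midrule
\cite{HTY25} & $\beta$-Lipschitz & $\tO(\eps^{-2})$ & $\tO(\beta^2\eps^{-4})$ & polynomial \\
\cite{OKK25,HTY26} & monotone & $\tO(\eps^{-2})$, randomized & $\tO(\eps^{-2})$ & polynomial \\
\cite{BHH26} & well-conditioned & $1$ & $\tO(\eps^{-2})$ & finite search \\
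Theorem~\ref{thm:intro} & monotone & $O(\log \frac 1\eps)$ & $\tO(\eps^{-4})$ & polynomial \\
Theorem~\ref{thm:intro_lip} & $\beta$-Lipschitz, onto & $O(\log \frac 1\eps)$ & $\tO(\beta\eps^{-3})$ & polynomial \\
\bottomrule
\end{tabular}
\caption{Dimension-free learning guarantees. ``Scores'' counts all weight vectors in the model.}
\end{table}

\paragraph{Limitations.}
Our sample bounds are larger than the $\tO(\eps^{-2})$ available when either the number of scores or the runtime is unrestricted. Our runtime is a polynomial in $\frac 1\eps$ of higher degree than that of \cite{HTY25}, and the unoptimized constant in $O(\log \frac 1\eps)$ is very large. Our scores are combined by one learned function $f$, whereas \cite{HTY25} applies a separate monotone link to each. We prove no lower bound for \eqref{eq:question}.

\subsection{Overview of approach}

We first solve the problem on the empirical distribution, and then show that the solution generalizes.

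\paragraph{Separating the prediction from its certificate.}
The usual route to \eqref{eq:omni} asks one predictor to be both calibrated and multiaccurate \cite{GHK23}. We give these roles to two random variables. The prediction $\mu$ is calibrated, so $\E[y \mid \mu] = \mu$. The \emph{certificate} $Z$ is multiaccurate, so $\E[(Z - y)\vx] \approx 0$. By Fenchel duality it is enough that $\E\phi(\mu) \gtrsim \E\phi(Z)$ for all convex Lipschitz $\phi$, that is, that $\mu$ is at least as spread out as $Z$.

\paragraph{One score splits every cell.}
Suppose the population is divided into cells, and each cell proposes an interval around its label mean. Proposition~\ref{prop:split} finds a single vector $\vw$ whose score cuts every cell into two tails and a middle slab. A tail of substantial mass has its label mean near or beyond an endpoint of the interval, which spreads out $\mu$. On the slabs, we can replace each label by an endpoint $q$ of the interval while nearly preserving the total correlation with $\vx$, which supplies a piece of $Z$. We say that the slab \emph{commits}.

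\paragraph{Geometric progress.}
Each cell records the weight $A$ of the certificate built so far and its running average $z$. An initial weight $A \approx \eps$ costs only $O(\eps)$ in multiaccuracy. Each commitment multiplies $A$ by a constant, so $O(\log \frac 1\eps)$ commitments complete the certificate.

The difficulty is that committing also spreads out $z$. We pay for this with a \emph{cushion} $s$, keeping $\mu$ more spread out than $z \pm s$. A commitment shrinks $s$ by a constant factor, and sufficient movement of $\mu$ across $z$ lets us double it. The remaining possibility is that $\mu$ moves while staying on one side of $z$. We make its steps proportional to $|\mu - z|$, so in this case $|\mu - z|^{1/2}$ decreases geometrically in expectation. One potential function covers all three cases (Lemma~\ref{lem:finish}).

\paragraph{Sample complexity.}
Rounding $\mu$ and $z$ to adaptive grids of size $\approx \eps^{-1/2}$ keeps the number of cells at $\tO(\eps^{-1})$. The other source of complexity is the norm $R$ of the weight vectors, and $R \approx \eps^{-1}$ always suffices. For Lipschitz links, the relevant $\phi$ is strongly convex. The surplus variance of $\mu$ over $Z$ then pays for a larger multiaccuracy error, and $R^2 \approx \beta/\eps$ suffices.

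\subsection{Related work}

\paragraph{Omniprediction.}
The closest works are \cite{HTY25}, which analyzes the Isotron \cite{KS09} in the agnostic setting, and \cite{BHH26}. Near-optimal sample bounds for broad loss families are known for randomized \cite{OKK25, HTY26} and deterministic \cite{GT26, NR26} predictors. Those results do not limit the number of scores. The use of multiaccuracy to lower bound the loss of linear comparators is from \cite{GHK23}, and the decomposition of proper losses into threshold losses is classical (see \cite{EGJK16}). Our derandomization uses the idea of Gibbs and Tibshirani \cite{GT26} of merging one classifier per threshold into a single predictor.

\paragraph{Branching programs and slabs.}
Growing a branching program by splitting and merging is due to Mansour and McAllester \cite{MM02}, and was used for omniprediction in \cite{GKR22}. Long and Servedio \cite{LS05, LS08} analyzed such programs as random walks, and limited their width by random rounding. Our splitting objective is inspired by the use of the leaky ReLU loss on tails and slabs for learning halfspaces with Massart noise \cite{DGT19, CKMY20}. We smooth it by the log-sum-exp technique \cite{Nes05}.

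\section{Preliminaries}\label{sec:prelims}

Section~\ref{ssec:notation} fixes notation, and Section~\ref{ssec:omni} collects facts about matching losses. Section~\ref{ssec:programs} defines our programs and states the guarantee of the splitting subroutine.

\subsection{Notation}\label{ssec:notation}

Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $a_+ := \max\{a,0\}$. The notation $\tO$ hides factors polylogarithmic in $\frac 1\eps$ and $\frac 1\delta$, where $\delta$ is the failure probability. Runtimes count operations on real numbers, including $\exp$ and $\ln$. We fix the absolute constants
\[ K := 2^{13}, \qquad \kappa := \frac{1}{16K}, \qquad \Lambda := 2^{21}. \]
For convex $\phi$ and $s \ge 0$, let $\phi^{[s]}(z) := \frac 12(\phi(z-s) + \phi(z+s)) \ge \phi(z)$. A \emph{hinge} is a function $(\cdot - \theta)_+$. Recall that a convex $L$-Lipschitz function on a bounded interval is an affine function plus a mixture of hinges of total mass at most $2L$.

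\begin{model}[Agnostic SIM]\label{model}
We receive i.i.d.\ samples from an arbitrary distribution $\calD$ on $\ball \times [0,1]$. The family $\calS$ consists of all nondecreasing $\sigma: [-1,1] \to [0,1]$. For $\beta \ge \frac 12$, the family $\calS_\beta \subset \calS$ consists of the $\beta$-Lipschitz links with $\sigma(-1) = 0$ and $\sigma(1) = 1$.
\end{model}

Other radii for the features and comparators reduce to Model~\ref{model} by rescaling.

\subsection{Omniprediction preliminaries}\label{ssec:omni}

For $\sigma \in \calS$ and $a \in \R$, define
\[ \phi_\sigma(a) := \max_{t \in [-1,1]} \left\{ at - \int_0^t \sigma(\tau)\, d\tau \right\} = -\min_{t \in [-1,1]} \ell_\sigma(t,a), \]
and let $k_\sigma(a)$ be the smallest maximizer. This is the best response to the prediction $a$, and equals $\sigma^{-1}(a)$ whenever the latter is defined.

\begin{definition}[Omnipredictor]
A function $p: \ball \to [0,1]$ is an \emph{$\eps$-omnipredictor} for a family of links if \eqref{eq:omni} holds, with this $k_\sigma$, for all $\sigma$ in the family and all $\vv \in \ball$.
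\end{definition}

\begin{lemma}\label{lem:hinge}
For each $\sigma \in \calS$, the function $\phi_\sigma$ is convex and $1$-Lipschitz, and there is a measure $\nu$ of mass $2$ on $[0,1]$ such that
\begin{align}
\phi_\sigma(a) &= \phi_\sigma(0) - a + \int (a - \theta)_+ \, d\nu(\theta), \label{eq:phi} \\
\ell_\sigma(k_\sigma(a), y) &= -\phi_\sigma(0) + y - \int (y - \theta)\ind[a > \theta] \, d\nu(\theta). \label{eq:loss}
\end{align}
If $\sigma \in \calS_\beta$, then $\nu$ is at least $\frac 1\beta$ times Lebesgue measure on $[0,1]$.
\end{lemma}
\begin{proof}
The function $\phi_\sigma$ is a maximum of affine functions with slopes in $[-1,1]$, and its left derivative is $k_\sigma$. Since $k_\sigma(a) = -1$ for $a \le 0$ and $k_\sigma(a) = 1$ for $a > 1$, we can write $k_\sigma(a) = -1 + \nu(\{\theta < a\})$ with $\nu$ as stated. Integrating gives \eqref{eq:phi}. Substituting into $\ell_\sigma(k_\sigma(a),y) = -\phi_\sigma(a) + (a - y)k_\sigma(a)$ gives \eqref{eq:loss}. If $\sigma \in \calS_\beta$, then $\sigma(k_\sigma(a)) = a$ on $[0,1]$, so $k_\sigma(a') - k_\sigma(a) \ge (a' - a)/\beta$ for $0 \le a \le a' \le 1$.
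\end{proof}

\begin{lemma}[Certificates]\label{lem:cert}
Let $\mu$ and $Z$ be bounded random variables, jointly distributed with $(\vx,y)$, such that $\E[y \mid \mu] = \mu$. For all $\sigma \in \calS$ and $\vv \in \ball$,
\[ \E\ell_\sigma(k_\sigma(\mu), y) = -\E\phi_\sigma(\mu) \le \E\ell_\sigma(\vv \cdot \vx, y) + \|\E[(Z - y)\vx]\| - \E[\phi_\sigma(\mu) - \phi_\sigma(Z)]. \]
\end{lemma}
\begin{proof}
The equality holds because $\ell_\sigma$ is affine in $y$. By the definition of $\phi_\sigma$, we have $\ell_\sigma(\vv \cdot \vx, y) \ge (Z - y)\,\vv \cdot \vx - \phi_\sigma(Z)$. Taking expectations gives the inequality.
\end{proof}

\subsection{Branching programs and splitting}\label{ssec:programs}

\begin{definition}[Program]\label{def:program}
A \emph{program} of depth $T$, width $N$, and norm $R$ has vectors $\vw_1, \ldots, \vw_T$ of norm at most $R$, and layers $0, \ldots, T$ of at most $N$ \emph{cells} each. Each cell in layer $t-1$ has three thresholds, which cut $\R$ into four possibly empty intervals, and a successor in layer $t$ for each interval. An input $\vx$ starts at the unique cell of layer $0$. At step $t$ it follows the interval containing $\vw_t \cdot \vx + \xi_t$, where the $\xi_t$ are independent and uniform on $[-\frac 12, \frac 12]$.

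In a \emph{randomized program}, each cell independently draws its thresholds and successors from a distribution of its own. These draws and the $\xi_t$ together form the \emph{seed}.
\end{definition}

From left to right, we call the four outcomes at a cell $\mathsf{down}$, $\mathsf{low}$, $\mathsf{high}$, and $\mathsf{up}$. We write $C$ for the event that the outcome is $\mathsf{low}$ or $\mathsf{high}$. The symbols $\E_c$ and $\Pr_c$ denote conditioning on the cell $c$, and $\mu_c := \E_c[y]$. The next result is proved in Section~\ref{sec:split}.

\begin{proposition}[Splitting]\label{prop:split}
Let $\eta \in (0,\frac 12)$ and $R \ge 1$. Suppose we are given the joint law of an example $(\vx,y) \in \ball \times [0,1]$ taking at most $n$ values and a cell $c$ taking at most $N$ values. Some cells are \emph{active}, and each active cell has a \emph{stake} $m_c \in (0,1]$ and a \emph{radius} $r_c \in [\eta, 2K-1]$. With sums ranging over active cells, let $\omega_c := m_c \Pr[c]$ and $\Gamma := \sum_c \omega_c r_c$.

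In time $d \cdot \poly(n,N,R,\frac 1\eta)$, we can compute $\vw$ with $\|\vw\| \le R$ and a distribution of thresholds for each active cell, with the following properties. Let the outcome be determined by $\vw \cdot \vx + \xi$, using fresh noise and thresholds. Put $q := \mu_c - r_c$ on $\mathsf{low}$ and $q := \mu_c + r_c$ on $\mathsf{high}$.
\begin{enumerate}
\item[(a)] $\left\| \sum_c \omega_c \E_c[\ind_C (q - y)\vx] \right\| \le \Gamma/R + \eta$.
\item[(b)] $\sum_c \omega_c \left| \E_c[\ind_C (q - y)] \right| \le \eta$.
\item[(c)] If $c$ is active and $\Pr_c[C] < \frac 12$, then some outcome $e$ has $\Pr_c[e] \ge \frac 14$ and $|\E_c[y \mid e] - \mu_c| \ge \frac 34 r_c$.
\end{enumerate}
\end{proposition}

\section{Omniprediction for Empirical Distributions}\label{sec:empirical}

Throughout this section, $(\vx,y)$ is uniform over $n$ given examples, and expectations also average over the seed. We fix $\eta \in (0,\frac 12)$ and $R \ge 1$. Section~\ref{ssec:alg} gives the algorithm. Section~\ref{ssec:spread} shows that the prediction stays more spread out than the certificate, and Section~\ref{ssec:finish} shows that the certificate is completed quickly. Section~\ref{ssec:empirical} combines the two.

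\subsection{The algorithm}\label{ssec:alg}

We control the width with a standard adaptive bisection. For a random variable $W \in [-2K,2K]$, start from the intervals $[j,j+1)$ with integers $|j| \le 2K$, and repeatedly bisect any interval $J$ with $\Pr[W \in J] \cdot |J| > \eta$. We call the result the \emph{balanced partition} for $W$.

\begin{lemma}\label{lem:partition}
The balanced partition has $O(\eta^{-1/2})$ intervals. Each interval $J$ satisfies $\Pr[W \in J] \cdot |J| \le \eta$, and its length is a power of two in $(\frac \eta 2, 1]$.
\end{lemma}
\begin{proof}
A bisected interval of length $\lambda$ has probability above $\eta/\lambda$. Hence $\lambda > \eta$, and there are at most $\min\{\lambda/\eta, (4K+1)/\lambda\}$ such intervals. Summing over powers of two $\lambda$ gives $O(\eta^{-1/2})$ bisections.
\end{proof}

Besides its label mean $\mu$, each cell carries an integer \emph{level} $i \ge 0$, an \emph{anchor} $z$, and a \emph{cushion} $s$. It is active if $i \ge 1$. We define its weight, stake, radius, and relative distance by
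\begin{equation}\label{eq:state}
A := (1-\kappa)^i, \qquad m := \frac{\kappa A}{1-\kappa}, \qquad r := \frac{|\mu - z| + Ks}{2}, \qquad Y := 1 + \frac{|\mu - z|}{Ks} = \frac{2r}{Ks}.
\end{equation}
Set $i_0 := \lceil \kappa^{-1} \ln \frac 1\eta \rceil$ and $T := \lceil 1000 \ln(2\Lambda^{i_0}/\eta) \rceil = \Theta(\log \frac 1\eta)$.

\begin{algorithm}[ht]
\caption{$\mathsf{SplitOrCommit}(\{(\vx_j,y_j)\}_{j \le n}, \eta, R)$}\label{alg:main}
Layer $0$ is one cell with $(i,z,s) = (i_0,0,1)$. For $t = 1, \ldots, T$, build layer $t$ as follows.
\begin{enumerate}
\item \textbf{Split.} Apply Proposition~\ref{prop:split} to layer $t-1$ with the stakes and radii in \eqref{eq:state}. Let $\vw_t$ be the vector it returns and $\Gamma_t$ its value of $\Gamma$. An active cell has one child per outcome of positive probability, and an inactive cell has a single child. Children inherit $(i,z,s)$. Write $\mu'$ for the label mean of a child.
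\item \textbf{Widen.} For each active cell $c$, let $g := \E_c|\mu' - z| - |\mu - z|$, and let $\bs$ be the largest power of two that is at most $\max\{s, g/2\}$. Give all children of $c$ the cushion $\bs$.
\item \textbf{Commit.} Give each $\mathsf{low}$ or $\mathsf{high}$ child of an active cell the level $i-1$, the anchor $z' := (1-\kappa)z + \kappa q$, and the cushion $\bs/32$.
\item \textbf{Round.} Take the balanced partition for the anchor. If a child's anchor lies in $J$, raise its cushion to $|J|$ if it is smaller. Then round the anchor randomly to an endpoint of $J$, preserving its expectation. This divides the child into at most two pieces, both with label mean $\mu'$.
\item \textbf{Merge.} Take the balanced partition for $\mu'$. Merge the pieces that agree on $i$, $z$, $s$, $\lfloor K \ln Y \rfloor$, and the interval containing $\mu'$. The merged groups are the cells of layer $t$.
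\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:main} defines a randomized program, in which the rounding coins select the successors. Outcomes of empirical probability zero receive arbitrary successors. For a child or a piece, $Y$ is computed with $\mu'$ in place of $\mu$. In Step 2 we have $0 \le g \le \E_c|\mu' - \mu| \le 1$. Since $s$ is always a power of two,
\begin{equation}\label{eq:sbar}
g \le 4\bs, \qquad \text{and either } \bs = s \text{ or } 2s \le \bs \le g/2.
\end{equation}

\begin{lemma}\label{lem:width}
Every cell has $|z| \le 2K$, $s \in (\frac \eta 2, 1]$, and $r \in [\eta, 2K-1]$. Every layer has $O(\eta^{-1} \log^3 \frac 1\eta)$ cells.
\end{lemma}
\begin{proof}
We use induction on the layer. The bounds on $z$ and $s$ give $K\eta/4 \le r \le (3K+1)/2$, so $r$ is in the stated range and $|q| \le 2K$. Thus Step 3 keeps the anchor in $[-2K,2K]$, and so does Step 4, because $2K$ is an integer. No step raises a cushion above $1$, and Step 4 leaves it above $\eta/2$. It follows that $Y = O(1/\eta)$ in Step 5. So each of $i$, $s$, and $\lfloor K \ln Y \rfloor$ takes $O(\log \frac 1\eta)$ values. By Lemma~\ref{lem:partition}, the anchor and the interval containing $\mu'$ each take $O(\eta^{-1/2})$ values.
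\end{proof}

\subsection{Maintaining the spread}\label{ssec:spread}

Let $A_t, \mu_t, z_t, s_t, i_t$ be the values at the cell reached in layer $t$. For convex $\phi$ on $I := [-2K-1, 2K+1]$, we track
\[ V_t(\phi) := \E\left[ A_t \left( \phi(\mu_t) - \phi^{[s_t]}(z_t) \right) \right]. \]
The next two lemmas concern one active cell $c$. The first shows that widening spends at most half of what splitting gains.

\begin{lemma}[Widening]\label{lem:widen}
For all convex Lipschitz $\phi$ on $I$, $\ \phi^{[\bs]}(z) - \phi^{[s]}(z) \le \frac 12 \left( \E_c\phi(\mu') - \phi(\mu) \right)$.
\end{lemma}
\begin{proof}
Since $\E_c \mu' = \mu$, the right side is nonnegative, which settles the case $\bs = s$. Otherwise $\bs \le g/2$, and we prove the stronger bound with $\phi(z)$ in place of $\phi^{[s]}(z)$. Both sides are linear in $\phi$ and vanish on affine functions, so it suffices to take $\phi = |\cdot - \theta|$. The left side is then $(\bs - |z - \theta|)_+$. As a function of $\theta$, the right side is nonnegative and $1$-Lipschitz, and equals $g/2 \ge \bs$ at $\theta = z$.
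\end{proof}

The second shows that shrinking the cushion pays for a commitment.

\begin{lemma}[Committing]\label{lem:commit}
Suppose $\Pr_c[C] > 0$, and let $\bq := \E_c[q \mid C]$. For all convex Lipschitz $\phi$ on $I$,
\[ \Delta_c(\phi) := \kappa\phi(\bq) + (1-\kappa)\phi^{[\bs]}(z) - \E_c\left[ \phi^{[\bs/32]}(z') \mid C \right] \ge 0. \]
For $\phi(a) = a^2$, we have $\Delta_c(\phi) \ge r^2/(4K^2)$.
\end{lemma}
\begin{proof}
Translate and reflect the line so that $z = 0$ and $D := \mu - z \ge 0$. Since $\Delta_c$ vanishes on affine functions, we may subtract a supporting line and assume $\phi \ge \phi(0) = 0$. Condition on $C$, and let $W := \kappa q \pm \bs/32$ with an independent uniform sign. The last term of $\Delta_c(\phi)$ is $\E\phi(W)$, and $\E W = \kappa\bq$. Because $q = D \pm r$ and $s \le \bs$,
\[ \frac{D - K\bs}{2} \le q \le \frac{3D + K\bs}{2}. \]

If $\kappa D \le \bs/8$, then $|W| \le (\frac{3}{16} + \frac 1{32} + \frac 1{32})\bs = \bs/4$. By convexity,
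\[ \phi(W) \le \tfrac 14 \max\{\phi(\bs), \phi(-\bs)\} \le \tfrac 12 \phi^{[\bs]}(0) \le (1-\kappa)\phi^{[\bs]}(0). \]
If $\kappa D > \bs/8$, then $K\bs < D/2$ and $\bs/32 < \kappa D/4$. Hence $q \in [D/4, 7D/4]$ and $0 \le W \le 2\kappa D \le \bq$. By convexity $\phi(W) \le (W/\bq)\phi(\bq)$, so $\E\phi(W) \le \kappa\phi(\bq)$. In both cases $\Delta_c(\phi) \ge 0$.

Now let $\phi(a) = a^2$, which the normalization leaves unchanged. We have $\bq \ge D - r = r - Ks$, so $r^2 \le 2\bq^2 + 2K^2\bs^2$. Therefore $\E q^2 \le \bq^2 + r^2 \le 3\bq^2 + 2K^2\bs^2$, and
\[ \Delta_c(\phi) = \kappa\bq^2 + (1-\kappa)\bs^2 - \kappa^2 \E q^2 - \frac{\bs^2}{1024} \ge \frac{\kappa\bq^2 + \bs^2}{2} \ge \frac{\bq^2 + K^2\bs^2}{2K^2} \ge \frac{r^2}{4K^2}. \qedhere \]
\end{proof}

\begin{proposition}\label{prop:value}
For every convex $1$-Lipschitz $\phi$ on $I$, we have $V_T(\phi) \ge -O(\eta T^2)$. For $\phi(a) = a^2$,
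\[ V_T(\phi) \ge \frac{1}{8K^2} \sum_{t=1}^T \Gamma_t^2 - O(\eta T^2). \]
\end{proposition}
\begin{proof}
Let $\phi$ be convex and $L$-Lipschitz on $I$. For the square, $L = O(1)$. Since $A_0 \le \eta$, we have $V_0(\phi) \ge -2L\eta$. We follow the expression defining $V_t(\phi)$ through one round, using $\mu'$ as the mean of a child.

\emph{Steps 1--3.} Condition on an active cell $c$. By Lemma~\ref{lem:widen}, Steps 1 and 2 add at least
\begin{equation}\label{eq:gain1}
\tfrac A2 \left( \E_c\phi(\mu') - \phi(\mu) \right) \ge 0.
\end{equation}
On $C$, Step 3 changes the weight to $A' = A/(1-\kappa)$, and $m = \kappa A' = A' - A$. So it adds
\begin{equation}\label{eq:gain2}
\begin{aligned}
&{\Pr}_c[C] \cdot A' \left( \kappa \E_c[\phi(\mu') \mid C] + (1-\kappa)\phi^{[\bs]}(z) - \E_c[\phi^{[\bs/32]}(z') \mid C] \right) \\
&\qquad \ge {\Pr}_c[C] \cdot A\Delta_c(\phi) - Lm \left| \E_c[\ind_C (q - y)] \right|.
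\end{aligned}
\end{equation}
Here we used Lemma~\ref{lem:commit} and $\E_c[\phi(\mu') \mid C] \ge \phi(\E_c[y \mid C]) \ge \phi(\bq) - L|\E_c[q - y \mid C]|$. By Proposition~\ref{prop:split}(b), the last term of \eqref{eq:gain2} costs at most $L\eta$ after averaging over cells.

For the square, the nonnegative terms in \eqref{eq:gain1} and \eqref{eq:gain2} total at least $Ar^2/(8K^2)$. If $\Pr_c[C] \ge \frac 12$, this follows from Lemma~\ref{lem:commit}. Otherwise Proposition~\ref{prop:split}(c) shows that \eqref{eq:gain1} is at least $\frac A2 \cdot \frac 14 \cdot (\frac 34 r)^2$. Since $m \le A \le 1$, Cauchy--Schwarz gives $\Gamma_t^2 \le \sum_{c \text{ active}} \Pr[c] A_c r_c^2$. So the average gain is at least $\Gamma_t^2/(8K^2)$.

\emph{Steps 4--5.} These steps preserve the weights, which are at most $1$, and have no effect when $\phi$ is affine. Consider a hinge $\phi = (\cdot - \theta)_+$, for which
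\[ \phi^{[s]}(z) = (z - \theta)_+ + \tfrac 12 (s - |z - \theta|)_+. \]
We bound three losses, using $\Pr[J] \cdot |J| \le \eta$ in each.
\begin{itemize}
\item Raising a cushion to $|J|$ costs at most $|J|$, and costs nothing unless $|z - \theta| < |J|$. At most three intervals of each length are affected, so the loss is $O(\eta \log \frac 1\eta)$.
\item Rounding within $J$ costs at most $|J|$, and costs nothing in expectation unless the interior of $J$ contains $\theta - s$ or $\theta + s$. There are $O(\log \frac 1\eta)$ values of $s$, so the loss is $O(\eta \log \frac 1\eta)$.
\item Merging costs nothing outside the interval for $\mu'$ that contains $\theta$, so the loss is at most $\eta$.
\end{itemize}
Integrating over hinges, Steps 4 and 5 lose $O(L\eta \log \frac 1\eta) = O(L\eta T)$. Summing over the $T$ rounds proves both claims.
\end{proof}

\subsection{Completing the certificate}\label{ssec:finish}

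\begin{lemma}\label{lem:finish}
The cell reached in layer $T$ is active with probability at most $\eta$.
\end{lemma}
\begin{proof}
Define the potential
\[ \Theta := \Lambda^i \cdot \frac{\sqrt Y}{s} \cdot \ind[i \ge 1]. \]
It is at most $2\Lambda^{i_0}$ initially and at least $1$ on active cells. By the choice of $T$, it suffices to show that each round multiplies $\E\Theta$ by at most $0.999$.

Fix an active cell $c$, and let $\Theta'$ be the potential of its random child after Step 3. Put
\[ \bar Y := 1 + \frac{|\mu' - z|}{K\bs}, \qquad U := \frac{\bar Y}{Y}. \]
By \eqref{eq:sbar}, $\E_c \bar Y = 1 + (|\mu - z| + g)/(K\bs) \le Y + 4/K$, so $\E_c U \le 1 + 4/K$.

\emph{Committed children.} Here $|z' - z| = \kappa|q - z| \le 3\kappa r$. So the relative distance after Step 3 is at most $32\bar Y + 48\kappa Y \le (32U + 1)Y$. The level drops by one and the cushion is at least $s/32$, giving
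\[ \E_c[\ind_C \Theta'] \le \frac{32}{\Lambda} \E_c\left[ \sqrt{32U + 1} \right] \Theta \le \frac{32\sqrt{34}}{\Lambda}\,\Theta \le 10^{-4}\,\Theta. \]

\emph{Other children.} Here $\Theta' = (s/\bs)\sqrt U\,\Theta$. If $\bs \ge 2s$ or $\Pr_c[C] \ge \frac 12$, Cauchy--Schwarz gives
\[ \E_c[(1 - \ind_C)\Theta'] \le \sqrt{(1 + 4/K)/2}\;\Theta \le 0.71\,\Theta. \]
Otherwise $\bs = s$ and $g \le 4s$, and there is an outcome $e$ as in Proposition~\ref{prop:split}(c). By symmetry assume $\mu \ge z$. Then $g = 2\E_c(z - \mu')_+$, so $(z - \mu')_+ \le 8s$ on $e$. Using $r \ge Ks/2$, on $e$ we have
\[ \big| |\mu' - z| - |\mu - z| \big| \ge |\mu' - \mu| - 2(z - \mu')_+ \ge \tfrac 34 r - 16s \ge \tfrac r2. \]
Dividing by $KsY = 2r$ gives $|U - 1| \ge \frac 14$, and hence $(\sqrt U - 1)^2 \ge 0.0139$, on $e$. Since $\Pr_c[e] \ge \frac 14$,
\[ \E_c \sqrt U = \frac{1 + \E_c U}{2} - \frac{\E_c(\sqrt U - 1)^2}{2} \le 1 + \frac 2K - \frac{0.0139}{8} \le 0.9986. \]
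In all cases, $\E_c\Theta' \le 0.9987\,\Theta$.

\emph{Steps 4--5.} Raising the cushion cannot increase $\Theta$. Rounding then moves the anchor by at most the cushion, so it multiplies $Y$ by at most $1 + 1/K \le e^{1/K}$. The value of $Y$ on a merged cell is at most its largest value on the pieces, and these values are within a factor $e^{1/K}$ of each other. So the two steps multiply $\Theta$ by at most $e^{1/K}$, and $0.9987\, e^{1/K} \le 0.999$.
\end{proof}

\subsection{The empirical guarantee}\label{ssec:empirical}

\begin{theorem}\label{thm:empirical}
Algorithm~\ref{alg:main} runs in time $d \cdot \poly(n, R, \frac 1\eta)$ and returns a randomized program of depth $T = O(\log \frac 1\eta)$, width $O(\eta^{-1} \log^3 \frac 1\eta)$, and norm $R$. For all $\sigma \in \calS$ and $\vv \in \ball$,
\[ \E\ell_\sigma(k_\sigma(\mu_T), y) = -\E\phi_\sigma(\mu_T) \le \E\ell_\sigma(\vv \cdot \vx, y) + O\left( \eta T^2 + \frac TR \right). \]
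For $\sigma \in \calS_\beta$, the term $T/R$ may be replaced by $\beta T/R^2$.
\end{theorem}
\begin{proof}
The size and runtime follow from Lemma~\ref{lem:width} and Proposition~\ref{prop:split}, by maintaining the probability with which each example reaches each cell. We apply Lemma~\ref{lem:cert} to $\mu_T$, which satisfies $\E[y \mid \mu_T] = \mu_T$, and to
\[ Z := A_T z_T + (1 - A_T)\mu_T. \]
Let $G := \sum_t \Gamma_t \le 2KT$.

In Step 3, a committed child has $A'(z' - y) = A(z - y) + m(q - y)$. The rounding in Step 4 is unbiased given the example and the child, and no other step changes $A$ or $z$. By Proposition~\ref{prop:split}(a) and $A_0 \le \eta$, we get $\|\E[A_T(z_T - y)\vx]\| \le G/R + (T+1)\eta$. Inactive cells have $A_T = 1$, so Lemma~\ref{lem:finish} gives
\begin{equation}\label{eq:ma}
\|\E[(Z - y)\vx]\| \le G/R + (T+2)\eta.
\end{equation}
For convex $\phi$, Jensen's inequality gives
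\begin{equation}\label{eq:spread}
\E[\phi(\mu_T) - \phi(Z)] \ge \E[A_T(\phi(\mu_T) - \phi(z_T))] \ge V_T(\phi).
\end{equation}
The first claim follows from \eqref{eq:ma}, \eqref{eq:spread}, and Proposition~\ref{prop:value} with $\phi = \phi_\sigma$.

Now let $\sigma \in \calS_\beta$, and define $\psi(a) := \int_0^1 (a - \theta)_+ \, d\theta$. By Lemma~\ref{lem:hinge}, $\phi_\sigma - \psi/\beta$ is convex and $1$-Lipschitz. Also $\psi(a) \le a^2/2$, with equality on $[0,1]$, where $\mu_T$ lies. Applying \eqref{eq:spread} and Proposition~\ref{prop:value} to $\phi_\sigma - \psi/\beta$ and to the square, and using $\sum_t \Gamma_t^2 \ge G^2/T$ and $\beta \ge \frac 12$,
\[ \E[\phi_\sigma(\mu_T) - \phi_\sigma(Z)] \ge \frac{\E[\mu_T^2 - Z^2]}{2\beta} - O(\eta T^2) \ge \frac{G^2}{16K^2\beta T} - O(\eta T^2). \]
The second claim follows from \eqref{eq:ma} and $\frac GR - \frac{G^2}{16K^2\beta T} \le \frac{4K^2\beta T}{R^2}$.
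\end{proof}

\section{Generalization Bounds}\label{sec:gen}

We prove uniform convergence in Section~\ref{ssec:uniform}, remove the seed in Section~\ref{ssec:derand}, and prove the main theorem in Section~\ref{ssec:main}. In this section $\E$ refers to $\calD$ and $\hE$ to the empirical distribution of $n$ i.i.d.\ samples. We assume $\eps, \delta \in (0,\frac 12)$.

\subsection{Empirical convergence for programs and comparators}\label{ssec:uniform}

Let $\calF$ be the class of functions $\vx \mapsto \Pr_\xi[P \text{ sends } \vx \text{ into } B]$, where $P$ is a program of depth $T$, width $N$, and norm $R \ge 1$, and $B$ is a set of cells in its last layer.

\begin{lemma}\label{lem:uc_program}
With probability at least $1 - \delta$, every $f \in \calF$ satisfies $|(\E - \hE)[f(\vx)]| \le \eps$ and $|(\E - \hE)[yf(\vx)]| \le \eps$, provided that $n$ is at least a large enough constant times
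\[ \frac{1}{\eps^2} \left( T^3 \left( N + \min\{d, R^2\} \right) \ln \frac{NRT}{\eps} + \ln \frac 1\delta \right). \]
\end{lemma}
\begin{proof}
Let $\gamma := \eps/(20T)$. Clipping thresholds to $[-R-1, R+1]$ does not change $f$. Rounding them down to multiples of $\gamma$ changes the path of any input with probability at most $3T\gamma$. After this rounding, there are $\exp(O(NT \ln(NRT/\eps)))$ choices for the thresholds, the successors, and $B$.

Fix one choice. Then $f(\vx) = \chi(\vw_1 \cdot \vx, \ldots, \vw_T \cdot \vx)$, where $\chi$ is a fixed indicator function averaged over uniform shifts in $[-\frac 12, \frac 12]^T$. Such a $\chi$ is $1$-Lipschitz in each coordinate, and hence $\sqrt T$-Lipschitz. By Fact~\ref{fact:contraction}, as the $\vw_t$ vary, both $f$ and $yf$ range over classes of Rademacher complexity at most $\sqrt 2\, T^{3/2} R/\sqrt n$. Fact~\ref{fact:uc} and a union bound over the choices give the bound with $R^2$.

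For the bound with $d$, also round each $\vw_t$ to a $\gamma$-net of the ball of radius $R$, of size at most $(3R/\gamma)^d$. This changes $f$ by at most $T\gamma$. Hoeffding's inequality and a union bound finish the proof.
\end{proof}

\begin{lemma}\label{lem:uc_linear}
If $n$ is at least a large enough constant times $\eps^{-2} \ln \frac 1\delta$, then with probability at least $1 - \delta$, $|(\E - \hE)\ell_\sigma(\vv \cdot \vx, y)| \le \eps$ for all $\sigma \in \calS$ and $\vv \in \ball$.
\end{lemma}
\begin{proof}
Write $\sigma = \int_0^1 \ind[\sigma > \theta] \, d\theta$. Each integrand is a step link, so $\ell_\sigma(t,y)$ is an average of losses $(t - a)_+ - (-a)_+ - yt$ with $a \in [-1,1]$. The middle term does not depend on the example. By Fact~\ref{fact:contraction} with $T = 1$, applied to the features $(\vx,1)/\sqrt 2$, the classes $\{(\vv \cdot \vx - a)_+\}$ and $\{y\,\vv \cdot \vx\}$ have Rademacher complexity $O(n^{-1/2})$. Now apply Fact~\ref{fact:uc}.
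\end{proof}

\subsection{Removing the seed}\label{ssec:derand}

Different losses may prefer different seeds, so fixing one seed is not enough. We choose a seed for each threshold and merge the resulting classifiers, in the spirit of \cite{GT26}. Let $M := \lceil 1/\eps \rceil$ and $\theta_j := j/M$. For $H \subseteq \ball$, define $u_j(H) := \E[(y - \theta_j)\ind[\vx \in H]]$.

\begin{lemma}\label{lem:derand}
Let $\mu^\zeta: \ball \to [0,1]$ be a predictor that depends on a random seed $\zeta$. From $\tO(\eps^{-3})$ fresh samples and $\tO(\eps^{-1})$ independent seeds, we can construct $p: \ball \to \{\theta_0, \ldots, \theta_M\}$ such that, with probability at least $1 - \delta$,
\[ u_j(\{p \ge \theta_j\}) \ge \E_\zeta\, u_j(\{\mu^\zeta \ge \theta_j\}) - 3\eps \qquad \text{for all } 1 \le j \le M. \]
The construction takes polynomial time, given the predictions of these seeds on the samples. The value $p(\vx)$ is computable in time $O(M)$ from the values $\mu^\zeta(\vx)$ at $M$ fixed seeds.
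\end{lemma}
\begin{proof}
Since $|u_j| \le 1$, Markov's inequality shows that a random seed makes $u_j(\{\mu^\zeta \ge \theta_j\})$ at least its mean minus $\eps$ with probability at least $\eps/3$. Draw a set $Q$ of $\lceil \frac 3\eps \ln \frac{2M}{\delta} \rceil$ seeds. With probability at least $1 - \delta/2$, it contains such a seed for every $j$.

Let $\tilde u_j$ be the empirical version of $u_j$ on the fresh samples. Start with $p_0 := 0$. For $j = 1, \ldots, M$, let $H$ maximize $\tilde u_j$ among the sets
\[ H_{\zeta,a} := \{\mu^\zeta \ge \theta_j\} \cap \{p_{j-1} \ge \theta_a\}, \qquad \zeta \in Q,\ 0 \le a < j. \]
Define $p_j := \theta_j$ on $H$ and $p_j := p_{j-1}$ elsewhere. Output $p := p_M$.

We show by induction on $j$ that $\tilde u_l(\{p_j \ge \theta_l\}) \ge \max_{\zeta \in Q} \tilde u_l(\{\mu^\zeta \ge \theta_l\})$ for $1 \le l \le j$. For $l = j$, this holds because $\{p_j \ge \theta_j\} = H$ and $a = 0$ is allowed. For $l < j$, write $H = H_{\zeta,a}$. The update adds $H' := H \cap \{p_{j-1} < \theta_l\}$ to the set $\{p_{j-1} \ge \theta_l\}$. If $l \le a$, then $H'$ is empty. Otherwise $H \setminus H' = H_{\zeta,l}$, so the choice of $H$ gives $\tilde u_j(H') \ge 0$. Hence $\tilde u_l(H') \ge \tilde u_j(H') \ge 0$, which completes the induction.

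Given $Q$, there are at most $(M|Q|)^M$ possible outputs. By Hoeffding's inequality, with $\tO(M/\eps^2)$ samples and probability at least $1 - \delta/2$, we have $|\tilde u_j - u_j| \le \eps$ on all sets $\{\mu^\zeta \ge \theta_j\}$ with $\zeta \in Q$, and on all sets $\{p \ge \theta_j\}$ with $p$ a possible output. The three errors total $3\eps$.
\end{proof}

\subsection{Proof of the main theorem}\label{ssec:main}

\begin{theorem}\label{thm:main}
In Model~\ref{model}, let $\eps, \delta \in (0,\frac 12)$. There is an algorithm that takes
\[ \tO\left( \frac{1}{\eps^3} + \frac{\min\{d, \eps^{-2}\}}{\eps^2} \right) \]
samples, runs in time $d \cdot \poly(\frac 1\eps, \log \frac 1\delta)$, and returns a $T$-index model $p$ with $T = O(\log \frac 1\eps)$. With probability at least $1 - \delta$, $p$ is an $\eps$-omnipredictor for $\calS$. For the family $\calS_\beta$, the same holds with
\[ \tO\left( \frac{1}{\eps^3} + \frac{\min\{d, \beta\eps^{-1}\}}{\eps^2} \right) \]
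samples. In both cases, $p$ can be evaluated in time $O((d + \frac 1\eps) \log \frac 1\eps)$.
\end{theorem}
\begin{proof}
We obtain error $O(\eps)$ with probability $1 - 3\delta$, which suffices after rescaling $\eps$ and $\delta$. Set $\eta := \eps/\ln^2(e/\eps)$, so that $T = O(\log \frac 1\eps)$, $\eta T^2 = O(\eps)$, and the width is $N = \tO(\frac 1\eps)$. For $\calS$, set $R := T/\eps$. For $\calS_\beta$ we may assume $\beta \le 1/\eps$, since otherwise the first bound applies, and we set $R := \sqrt{\beta T/\eps}$. In each case the error in Theorem~\ref{thm:empirical} is $O(\eps)$.

Run Algorithm~\ref{alg:main} on $n = \tO((N + \min\{d,R^2\})/\eps^2)$ samples, and assume the events of Lemmas~\ref{lem:uc_program} and~\ref{lem:uc_linear}. Let $\mu^\zeta(\vx)$ be the empirical label mean of the final cell that $\vx$ reaches under the seed $\zeta$. Apply Lemma~\ref{lem:derand} to obtain $p$. Every $\mu^\zeta$ is a function of the same scores $\vw_1 \cdot \vx, \ldots, \vw_T \cdot \vx$, and takes time $O(T)$ to compute from them. So $p$ is a $T$-index model, and the sample and time bounds follow.

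The function $\vx \mapsto \Pr_\zeta[\mu^\zeta(\vx) \ge \theta_j]$ is a mixture of members of $\calF$. By Lemma~\ref{lem:uc_program} and $\hE[y \mid \mu_T] = \mu_T$,
\[ \E_\zeta\, u_j(\{\mu^\zeta \ge \theta_j\}) \ge \hE\left[ (y - \theta_j)\ind[\mu_T \ge \theta_j] \right] - 2\eps = \hE(\mu_T - \theta_j)_+ - 2\eps. \]
For $\theta \in [\theta_{j-1}, \theta_j)$ we have $\{p > \theta\} = \{p \ge \theta_j\}$, so Lemma~\ref{lem:derand} gives
\[ \E\left[ (y - \theta)\ind[p(\vx) > \theta] \right] \ge u_j(\{p \ge \theta_j\}) \ge \hE(\mu_T - \theta)_+ - 6\eps. \]
The outer inequality also holds at $\theta = 1$, where both expectations vanish. Taking $f = 1$ in Lemma~\ref{lem:uc_program} gives $\E y \le \hE\mu_T + \eps$. Integrating against $\nu$ and using \eqref{eq:phi} and \eqref{eq:loss},
\[ \E\ell_\sigma(k_\sigma(p(\vx)), y) \le -\hE\phi_\sigma(\mu_T) + 13\eps \le \hE\ell_\sigma(\vv \cdot \vx, y) + O(\eps) \le \E\ell_\sigma(\vv \cdot \vx, y) + O(\eps), \]
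for every $\sigma$ in the family and every $\vv \in \ball$. The last two steps are Theorem~\ref{thm:empirical} and Lemma~\ref{lem:uc_linear}.
\end{proof}

\begin{remark}\label{rem:onto}
For $\beta \ge 1$, any $\beta$-Lipschitz $\sigma \in \calS$ extends to a $\beta$-Lipschitz link from $[-2,2]$ onto $[0,1]$. Then $\tilde\sigma(\tau) := \sigma(2\tau)$ lies in $\calS_{2\beta}$, and $\ell_\sigma(t,y) = 2\ell_{\tilde\sigma}(t/2,y)$. Applying Theorem~\ref{thm:main} to the features $\vx/2$ gives the bound $\tO(\beta\eps^{-3})$ for all such extended links, with actions in $[-2,2]$.
\end{remark}

\section{Splitting All Cells in Polynomial Time}\label{sec:split}

It remains to prove Proposition~\ref{prop:split}. In each cell we take a leaky ReLU loss whose slopes are the endpoints of the proposed interval. We clip the score at both ends and take a soft maximum over the clipping levels. The total is nonconvex, but a stationary point is all we need. Its gradient is the residual on the slabs, which gives (a) and (b). The soft maximum controls the tails, which gives (c).

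\begin{proof}[Proof of Proposition~\ref{prop:split}]
If no cell is active, take $\vw = 0$. Otherwise $\Gamma > 0$.

\emph{The objective.} Let $h := \eta/(32K)$ and $F(a) := \E(a + \xi)_+$. Then $F(0) = \frac 18$, and $F'(a) = \Pr[a + \xi > 0]$ is nondecreasing and $1$-Lipschitz. The variables are $\vw$ and one offset $b_c$ per active cell. In cell $c$, write $a := \vw \cdot \vx + b_c$ and $q^\pm := \mu_c \pm r_c$, so that $|q^\pm - y| \le 2K$. For integers $j \ge 0$, define
\begin{align*}
H^+_{c,j} &:= \E_c\left[ (q^+ - y)\left( F(a) - F(a - jh) \right) \right] - jh^2, \\
H^-_{c,j} &:= \E_c\left[ (y - q^-)\left( F(-a) - F(-a - jh) \right) \right] - jh^2,
\end{align*}
and
\[ \Psi^\pm_c := h^2 \ln \sum_{j \ge 0} \exp\left( H^\pm_{c,j}/h^2 \right), \qquad \Psi(\vw,\vb) := \sum_c \omega_c \left( \Psi^+_c + \Psi^-_c \right) + \frac{\Gamma}{2R^2}\|\vw\|^2. \]
Once $jh \ge \|\vw\| + |b_c| + 1$, we have $F(\pm a - jh) = 0$. From there on each series is geometric with ratio $1/e$, so it converges and can be summed exactly. Let $\pi^\pm_{c,j} \propto \exp(H^\pm_{c,j}/h^2)$ be the associated probability distributions over $j$.

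\emph{The thresholds.} Cell $c$ draws $j^\pm \sim \pi^\pm_c$ independently, and uses the thresholds $-b_c - j^-h$, $-b_c$, and $-b_c + j^+h$. Given $\vx$ and $j^+ = j$, the outcome $\mathsf{up}$ has probability $F'(a - jh)$, and $\mathsf{high}$ has probability $F'(a) - F'(a - jh)$. Given $j^- = j$, the outcomes $\mathsf{down}$ and $\mathsf{low}$ have probabilities $F'(-a - jh)$ and $F'(-a) - F'(-a - jh)$. Since $\nabla\Psi^\pm_c = \sum_j \pi^\pm_{c,j} \nabla H^\pm_{c,j}$, it follows that
\begin{equation}\label{eq:grad}
\nabla_\vw \Psi = \sum_c \omega_c \E_c[\ind_C (q - y)\vx] + \frac{\Gamma}{R^2}\vw, \qquad \frac{\partial\Psi}{\partial b_c} = \omega_c \E_c[\ind_C (q - y)].
\end{equation}

\emph{Parts (a) and (b).} Since $H^\pm_{c,0} = 0$, every $\Psi^\pm_c$ is nonnegative. At the origin, $a = 0$ and $\E_c[q^+ - y] = \E_c[y - q^-] = r_c$, so $H^\pm_{c,j} \le r_c/8 - jh^2$. Thus $\Psi^\pm_c \le r_c/8 + h^2 \le r_c/4$ there, and
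\[ \Psi(0,0) \le \Gamma/2 \le K. \]
Each $\nabla H^\pm_{c,j}$ has norm $O(1)$ and is $O(1)$-Lipschitz. Almost everywhere, the Hessian of $\Psi^\pm_c$ is the $\pi^\pm_c$-average of the Hessians of the $H^\pm_{c,j}$, plus $h^{-2}$ times the covariance of their gradients. Since $\sum_c \omega_c \le 1$, the gradient $\nabla\Psi$ is $L$-Lipschitz for some $L = O(\eta^{-2})$.

Run gradient descent from the origin with step size $1/L$. Each step lowers $\Psi$ by at least $\|\nabla\Psi\|^2/(2L)$. Within $O(LN/\eta^2)$ steps we therefore reach a point with $\|\nabla\Psi\| \le \eta/\sqrt N$, and we return it. Every iterate has $\frac{\Gamma}{2R^2}\|\vw\|^2 \le \Psi \le \frac \Gamma 2$, so $\|\vw\| \le R$. Now \eqref{eq:grad} gives (a) by the triangle inequality and (b) by Cauchy--Schwarz.

Each step moves each $b_c$ by $O(1)$. So at every iterate, each series has $\poly(N,R,\frac 1\eta)$ terms before its geometric tail. This gives the runtime, and lets us compute the outcome probabilities and sample the thresholds within the same bound.

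\emph{Part (c).} Fix $c$, and drop it from the notation. By Jensen's inequality,
\[ \sum_j \pi^+_j \left( H^+_{j+1} - H^+_j \right) \le h^2 \ln \sum_j \pi^+_j \exp\left( \frac{H^+_{j+1} - H^+_j}{h^2} \right) = h^2 \ln\left( 1 - \pi^+_0 \right) \le 0. \]
On the other hand, $|F(a') - F(a' - h) - hF'(a')| \le h^2/2$ for all $a'$, so
\[ H^+_{j+1} - H^+_j \ge h\, \E_c\left[ (q^+ - y)F'(a - jh) \right] - (K+1)h^2. \]
Combining the two displays,
\[ \E_c[(q^+ - y)\ind_{\mathsf{up}}] \le (K+1)h \le r_c/16. \]
The same argument gives $\E_c[(y - q^-)\ind_{\mathsf{down}}] \le r_c/16$. If $\Pr_c[C] < \frac 12$, then $\mathsf{up}$ or $\mathsf{down}$ has probability at least $\frac 14$. In the first case, $\E_c[y \mid \mathsf{up}] \ge q^+ - r_c/4 = \mu_c + \frac 34 r_c$. In the second, $\E_c[y \mid \mathsf{down}] \le \mu_c - \frac 34 r_c$.
\end{proof}

\appendix
\section{Standard Uniform Convergence Bounds}

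By the Rademacher complexity $\mathfrak R_n$ of a class of real functions, we mean the supremum over samples $o_1, \ldots, o_n$ of $\E \sup_f \frac 1n \sum_j \varsigma_j f(o_j)$. Here and below, the $\varsigma$'s are independent uniform signs.

\begin{fact}[Symmetrization and bounded differences; see \cite{BM02}]\label{fact:uc}
For a class of functions with values in $[-2,2]$, with probability at least $1 - \delta$ over $n$ i.i.d.\ samples,
\[ \sup_f |(\E - \hE)f| \le 2\mathfrak R_n + \sqrt{8\ln(2/\delta)/n}. \]
\end{fact}

\begin{fact}[Vector contraction \cite{Mau16}, specialized to linear maps]\label{fact:contraction}
Let $\chi_1, \ldots, \chi_n: \R^T \to \R$ be $L$-Lipschitz in the Euclidean norm, and let $\vx_1, \ldots, \vx_n$ have norm at most $1$. With suprema over $\vw_1, \ldots, \vw_T$ of norm at most $R$,
\[ \E \sup \sum_j \varsigma_j\, \chi_j(\vw_1 \cdot \vx_j, \ldots, \vw_T \cdot \vx_j) \le \sqrt 2 L\, \E \sup \sum_{j,t} \varsigma_{jt}\, \vw_t \cdot \vx_j \le \sqrt 2\, LTR\sqrt n. \]
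\end{fact}

\end{document}
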